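# How Much Extra Sensing Does Learning Need? A Regret–Measurement Trade-off for Time-Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-adaptive controller measures a continuous-time system only when it selects a new action. These measurements may suffice to control a known system and yet reveal little about an unknown one. We ask how many more are needed for learning. We consider stochastic differential equations with known, nondegenerate diffusion, whose drift and reward are nonlinear in the state and linear in $d$ unknown parameters. The learner may take $M$ spare measurements, at arbitrary times, *in total* over $N$ episodes. We give an algorithm, **O**ptimism with **Pa**ired **L**ooks (OPaL), with regret $\widetilde O(\sqrt N+N/M)$. The hidden factor is polynomial in $d$ and two regularity constants. A lower bound, for problems with $d=O(\log N)$, matches this rate up to logarithmic factors. Thus about $\sqrt N$ spare measurements are necessary and sufficient for square-root regret. With none, learning can take exponentially many episodes in $d$. The proof shows that the return of a policy is a quadratic polynomial in the parameters, up to errors controlled by a squared Hellinger distance for two randomly timed measurements.

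## 1 Introduction

Treven et al. (2024) introduced Time-adaptive Control & Sensing (TaCoS), in which an agent chooses both an action and how long to hold it. The state is hidden between interactions, and interactions are either priced or limited in number. Their regret bound assumes a well-calibrated model of the *flow*, which maps a state, an action and a duration to the expected next state and reward. The bound is useful when this map has low statistical complexity.

Prior knowledge, however, usually concerns the differential equation. A drift that is linear in a few unknown coefficients can have a highly nonlinear flow. Guarantees in terms of a general nonlinear drift rely on observing derivatives in every episode (Treven et al., 2023; Zhao et al., 2025). In TaCoS, even one additional measurement per episode exceeds the budget or adds a cost linear in the number of episodes.

This leaves a basic question open. Can an agent learn a system with simple equations while sensing about as rarely as an optimal controller that knows the system? We answer it for linearly parameterized drifts and rewards with known, nondegenerate noise.

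**Contributions**

1. We show that $M$ spare measurements over $N$ episodes give regret $\widetilde O(\sqrt N+N/M)$. No assumption on the flow is needed. In the interaction cost setting this gives regret $\widetilde O(\sqrt N)$, *including* the price of the spare measurements.
2. For every per-episode budget $K$, we prove a lower bound $\Omega(\sqrt N+N/(M+1))$ on problems whose parameter dimension and regularity constants are $O(\log N)$. The whole trade-off is therefore tight up to logarithms on this class.
3. We show that timing matters for learning. For every $m$ there is a problem on which $m$ equidistant interactions per episode leave the regret linear, while $\lceil\sqrt N\rceil$ further, randomly timed measurements in total reduce it to $\widetilde O(m^2\sqrt N)$.

## 2 Problem statement

We scale the horizon to $[0,1]$. From a known initial state $x_0$, the system evolves as

$$dx_t=f_\theta(t,x_t,u_t)\,dt+g(t,x_t,u_t)\,dB_t$$

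and pays reward at rate $b_\theta(t,x_t,u_t)$. The true parameter $\theta^*$ lies in a known subset $\Theta$ of the Euclidean unit ball of $\mathbb R^d$.

**Assumption 1 (Dynamics and reward model).** We have $f_\theta=f_0+F\theta$ and $b_\theta=b_0+\phi^\top\theta$. The functions $f_0,F,b_0,\phi,g$ of $(t,x,u)$ are known. They are locally Lipschitz in $(t,x)$ and globally Lipschitz in $x$, uniformly in $(t,u)$. The matrix $g$ is square, invertible and bounded. For some known $S\ge1$,

$$\|g^{-1}F\|_{\rm op}^2+|\phi|^2\le S^2 .$$

Actions lie in a finite set $\mathcal U$, and policies interact at times in a finite set $\mathcal T\subset[0,1]$ containing $0$ and $1$. Finiteness avoids questions of measurable selection. No bound depends on $|\mathcal U|$ or $|\mathcal T|$.

The first interaction is at time $0$. At its $k$-th interaction, at a time $t<1$, the agent sees the state and the accumulated reward, and pays $c\ge0$. It then picks $(u,\tau)$ from a prescribed nonempty set $\mathcal A(t,k)\subset\mathcal U\times(\mathcal T\cap(t,1])$ and holds $u$ until time $\tau$. At time $1$ it sees the final state and the total reward. The *return* is the total reward minus the payments. Bounds $t_{\min},t_{\max}$ on durations are encoded in $\mathcal A$. This covers both TaCoS settings.

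**Interaction cost.** Here $c>0$, and $\mathcal A(t,k)$ does not depend on $k$.

**Bounded number of interactions.** Here $c=0$, and $\mathcal A(t,K)$ forces $\tau=1$.

**Spare measurements.** Over $N$ episodes, a learner may also take at most $M$ spare measurements. Each reveals the state and accumulated reward at a time in $[0,1]$ of the learner's choice. It leaves the action unchanged and is not subject to $t_{\min}$. All times are chosen on the basis of earlier observations.

Let $V^*(\theta)$ be the optimal expected return when $\theta$ is known and there are no spare measurements. The regret is

$$R_N=N\,V^*(\theta^*)-\mathbb E\sum_{n=1}^N(\text{return of episode }n).$$

If spare measurements also cost $c$, the total loss is at most $R_N+cM$. Throughout, $C$ and $N_0$ denote absolute constants, and $C$ may change from line to line.

## 3 OPaL: Optimism with Paired Looks

### 3.1 Planning and the augmented state

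For $\vartheta\in\Theta$, put $V_\vartheta(1,\cdot,\cdot)=0$ and define backwards in time

$$w_\vartheta(t,x,u,\tau,k)=\mathbb E_\vartheta\Big[\int_t^\tau b_\vartheta\,dr+V_\vartheta(\tau,x_\tau,k+1)\ \Big|\ x_t=x,\ u\text{ held}\Big],$$

$$V_\vartheta(t,x,k)=-c+\max_{(u,\tau)\in\mathcal A(t,k)}w_\vartheta(t,x,u,\tau,k).$$

The greedy policy $\pi_\vartheta$, with a fixed rule for ties, is optimal for $\vartheta$. Write $v_\vartheta(\theta)$ for its expected return in the system $\theta$, so that $V^*(\vartheta)=v_\vartheta(\vartheta)$. Our second regularity constant is

$$G=1+\sup|g^\top\nabla_xw_\vartheta|,$$

where the supremum is over $\vartheta\in\Theta$ and all arguments with $t<\tau$. It is bounded independently of $K$, $c$ and $t_{\min}$.

**Proposition 1.** *Let Assumption 1 hold. Suppose $b_\theta$ is $L_b$-Lipschitz in $x$, $g$ is $L_g$-Lipschitz in $x$ in Frobenius norm, and $\langle f_\theta(x)-f_\theta(x'),x-x'\rangle\le L_f|x-x'|^2$ with $L_f\ge0$. Then*

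$$G\le1+L_b\,e^{L_f+L_g^2/2}\sup\|g\|_{\rm op}.$$

*If $g=I$, $|f_\theta|\le D$ and $0\le b_\theta\le1$, then $G\le2D+3$, whatever the Lipschitz constants.*

The learner simulates an independent Brownian motion $B'$ and adds it to the measured reward, obtaining $\rho_t=\int_0^tb_\theta\,dr+B'_t$. The augmented state is

$$Y_t=(x_t,\rho_t,u_t,\tau_t,k_t).$$

Its last three entries are the current action, the next scheduled interaction time and the number of interactions so far. Under $\pi_\vartheta$ it is a right-continuous Markov process, and a measurement at time $t$ reveals $Y_t$.

### 3.2 When to look

Let $J=\lceil\log_2N\rceil+1$. For $0\le j<J$, let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals. A *probe* is drawn as follows.

1. Draw $j$ uniformly, and then $I\in\mathcal D_j$ uniformly.
2. Let $s$ be the left endpoint of $I$. With probability $1/2$ let $t$ be its right endpoint, and otherwise draw $t$ uniformly from $I$.
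3. Record $(s,t,Y_s,Y_t)$, using at most two spare measurements.

### 3.3 The algorithm

Fix a $1/(SN^2)$-net $\Theta^\circ\subset\Theta$ of size at most $(3SN^2)^d$. Put $\beta=\log(3N|\Theta^\circ|)$ and $q=M/(4N)$. In episode $n$, OPaL does the following.

1. Let $\Theta_n$ contain the points of $\Theta^\circ$ whose log-likelihood on the earlier records is within $\beta$ of the maximum over $\Theta^\circ$.
2. Choose $\vartheta_n\in\arg\max_{\vartheta\in\Theta_n}V^*(\vartheta)$ and run $\pi_{\vartheta_n}$.
3. With probability $q$, decided before the episode, record a probe if two spare measurements remain. Otherwise record $Y_1$.

## 4 The Trade-off between Regret and Sensing

**Theorem 2.** *Let Assumption 1 hold, let $1\le M\le N$, and put $\ell=\log(3SN)$. For every $\mathcal A$, $c$ and $\theta^*\in\Theta$, OPaL takes at most $M$ spare measurements and satisfies*

$$R_N\le CG\Big(S^2d^{3/2}\ell\,\sqrt N+S^3d^4\ell^6\,\frac NM\Big).$$

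**Theorem 3.** *For all $N\ge N_0$, $K\ge1$ and $M\ge0$, there is a problem with budget $K$ that satisfies Assumption 1 with $d,S,G\le C\log N$ and has the following property. Every learner with at most $M$ spare measurements has, for some $\theta^*\in\Theta$,*

$$R_N\ge\frac1C\Big(\sqrt N+\frac N{M+1}\Big).$$

*This holds even if the learner may interact at arbitrary times and change its action at spare measurements.*

For $M=0$, regret is linear in a number of episodes that is exponential in $d$. Hence, under a strict budget, the flow complexity in the bound of Treven et al. (2024) cannot be replaced by a polynomial in $d$, $S$ and $G$, for any algorithm. When measurements can be bought, it can. Taking $M=\lceil\sqrt N\rceil$ in Theorem 2 gives the following.

**Corollary 4 (Interaction cost).** *Let Assumption 1 hold, and charge $c$ for every spare measurement as well as every interaction. With $M=\lceil\sqrt N\rceil$, the total loss of OPaL is at most $(CGS^3d^4\ell^6+2c)\sqrt N$.*

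A fixed grid with many more measurements is not a substitute for the probes.

**Corollary 5 (Equidistant interactions).** *For all $N\ge N_0$ and $m\ge1$, there is a problem satisfying Assumption 1, with returns in $[0,1]$ and interactions at the times $i/m$, such that:*

- *every learner without spare measurements has $R_N\ge N/80$ for some $\theta^*$;*
- *OPaL with $M=\lceil\sqrt N\rceil$ has $R_N\le Cm^2\sqrt N\log^{14}(mN)$ for every $\theta^*$.*

One might expect the rate $N/\sqrt M$, since $M$ probes determine their own distribution only to Hellinger accuracy about $M^{-1/2}$. The next proposition explains the faster rate. Let $\mathcal H_\vartheta(\theta)$ be the Hellinger distance between the laws of a probe under $\theta$ and under $\theta^*$, when $\pi_\vartheta$ is run. Write $|\delta|_Q^2=\delta^\top Q\delta$.

**Proposition 6 (Returns are almost quadratic).** *Let Assumption 1 hold and fix $\vartheta,\theta^*\in\Theta$. There are a matrix $Q\succeq0$ with $\operatorname{tr}Q\le1$, and a polynomial $p(\delta)=\langle\xi,(\delta,\delta\otimes\delta)\rangle$ with $|\xi|\le4S^2G$, such that for all $\theta\in\Theta$:*

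$$p(\vartheta-\theta^*)=V^*(\vartheta)-v_\vartheta(\theta^*),\tag{1}$$

$$|\theta-\theta^*|_Q\le C\,\mathcal H_\vartheta(\theta),\tag{2}$$

$$\big|v_\vartheta(\theta)-v_\vartheta(\theta^*)-p(\theta-\theta^*)\big|\le CGS^3J^{5/2}\Big(\mathcal H_\vartheta(\theta)^2+|\vartheta-\theta^*|_Q^2+\frac1N\Big).\tag{3}$$

The polynomial part is learned from the returns, which are observed for free. This is a linear bandit problem in dimension $d+d^2$, and it contributes the $\sqrt N$ term. The probes only have to control the right side of (3). It involves *squared* distances, so it is of order $1/M$ on average. All proofs are in Appendix A.

## 5 Related Work

The closest work is Treven et al. (2024), from which we take both settings and the observation of integrated rewards. Their algorithm uses no spare measurements, and its guarantee depends on the complexity of the flow. Our results quantify the cost of placing the structural assumption on the equation instead.

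**Continuous-time RL.** Treven et al. (2023) and Zhao et al. (2025) give guarantees in terms of the complexity of the drift, using noisy observations of derivatives or of the drift itself. The latter also assume a known diffusion. Zhao et al. (2026) use only state observations. They combine optimistic maximum likelihood with a random extra measurement in every interval, and OPaL builds on this design. Their bound depends on an eluder dimension of the transition densities, which again is a property of the flow. Blanchet et al. (2026) obtain nearly logarithmic regret for Euler models with linearly parameterized drift, under curvature and exploration conditions, with an observation at every step. To our knowledge, no earlier work gives square-root regret for the present class with $o(N)$ additional measurements, or a lower bound on their number.

**Paid observations.** Label-efficient prediction has regret of order $N/\sqrt M$ (Cesa-Bianchi et al., 2005), and bandits with paid observations have regret of order $N^{2/3}$ (Seldin et al., 2014). There an unobserved round gives no feedback. Here it still reveals the return.

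**Techniques.** Estimating a generator from random sampling times goes back at least to Duffie and Glynn (2004). The likelihood argument is standard (see Liu et al., 2022). The dyadic recursion in Lemma 8(a) adapts an idea of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). The use of a quadratic correction is in the spirit of higher-order influence functions (Robins et al., 2008). The weights in Lemma 11(b) are those of He et al. (2022). Our lower bound embeds a thresholded linear bandit, as in Dong et al. (2021), in a part of the episode that the agent cannot afford to observe.

## 6 Conclusion and discussion

For linearly parameterized diffusions with known, nondegenerate noise, about $\sqrt N$ spare measurements give square-root regret. In the worst case, under a hard budget, substantially fewer do not. It suffices to take them in pairs, at random positions and random time scales.

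Several restrictions remain. OPaL needs planning and likelihood computations, and we make no claim of computational efficiency. The two measurements of a probe may be closer together than $t_{\min}$. The powers of $d$, $S$ and $\ell$ are not optimized. The lower bound uses time-dependent coefficients and $d$ of order $\log N$, so it does not describe one fixed problem as $N\to\infty$. Unknown or degenerate diffusions are not covered.

## A Extended Theory

Section A.1 treats value functions. Section A.2 proves Proposition 6, Section A.3 proves Theorem 2, and Section A.4 proves the lower bounds.

We write $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Cauchy–Schwarz and triangle inequalities give

$$|\mathbb E_P\psi-\mathbb E_{P'}\psi|\le H(P,P')\big(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(P')}\big),\tag{4}$$

$$\|\psi\|_{L^2(P')}\le\|\psi\|_{L^2(P)}+H(P,P')\sup|\psi|.\tag{5}$$

We also use a standard consequence of interior parabolic estimates (Friedman, 1964).

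**Interior regularity.** Hold an action fixed under Assumption 1. Let $\alpha$ be locally Hölder on $\{t<\tau\}$ and let $\psi$ be Borel, both of at most linear growth. Then

$$U(t,x)=\mathbb E\Big[\int_t^\tau\alpha(r,x_r)\,dr+\psi(x_\tau)\ \Big|\ x_t=x\Big]$$

is $C^{1,2}$ on $\{t<\tau\}$, has locally Hölder gradient there, and solves the backward equation with source $\alpha$.

### A.1 Value functions

*Proof of Proposition 1.* A maximum of functions with a common modulus of continuity has the same modulus. By backward induction, it therefore suffices to find a time-dependent modulus that is preserved while an action is held.

Put $\kappa=L_f+L_g^2/2$. For two solutions driven by the same noise, Itô's formula and Grönwall's inequality give $\mathbb E|x_r-x'_r|\le e^{\kappa(r-t)}|x_t-x_t'|$. Hence the Lipschitz constant $L_b\int_t^1e^{\kappa(r-t)}dr$ is preserved. This proves the first claim.

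For the second, couple two solutions by reflection until they meet, and keep them together afterwards (Lindvall and Rogers, 1986). Before they meet, their distance $r_t$ has drift at most $2D$ and diffusion coefficient $2$. Let $\omega(t,r)=(2-t)(1-e^{-(D+1)r})$. Then

$$\partial_t\omega+2\partial_r^2\omega+2D\,\partial_r\omega+1=e^{-(D+1)r}\big(1-2(2-t)(D+1)\big)\le0 .$$

So $\omega(t,r_t)+\int^t\mathbf 1\{r_s>0\}\,ds$ is a supermartingale. The two reward rates differ by at most $\mathbf 1\{r_s>0\}$, so the modulus $\omega$ is preserved. Finally, $\omega(t,r)\le2(D+1)r$. ∎

Fix $\vartheta$ and run $\pi_\vartheta$. Let $\mathbb P_\theta$ be the law of $Y$ in the system $\theta$, with $L^2$ norm $\|\cdot\|_\theta$. A star refers to $\theta^*$. Let $B^\theta=(B,B')$ be the driving Brownian motion under $\mathbb P_\theta$. Define

$$\Psi=\begin{pmatrix}g^{-1}F\\ \phi^\top\end{pmatrix},\qquad\zeta=\begin{pmatrix}g^\top\nabla_xw_\vartheta\\1\end{pmatrix},\qquad\nu=\Psi^\top\zeta .$$

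These are functions of $(t,Y_t)$, with $\|\Psi\|_{\rm op}\le S$, $|\zeta|\le G$ and $|\nu|\le SG$. By Girsanov's theorem the laws $\mathbb P_\theta$ are equivalent, and

$$dB^*=dB^\theta+\Psi(\theta-\theta^*)\,dt,\qquad \mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le\tfrac12S^2|\theta-\theta'|^2.\tag{6}$$

**Lemma 7 (Value identity).** *Let $W_t=\rho_t-ck_t+w_\vartheta(t,x_t,u_t,\tau_t,k_t)$, which is a function of $(t,Y_t)$. Under $\mathbb P_\theta$,*

$$dW_t=\langle\theta-\vartheta,\nu_t\rangle\,dt+\zeta_t\cdot dB^\theta_t.\tag{7}$$

*In particular, with $A=\int_0^1\nu_t\,dt$,*

$$v_\vartheta(\theta)=V^*(\vartheta)+\mathbb E_\theta\langle\theta-\vartheta,A\rangle.\tag{8}$$

*Proof.* Between interactions, (7) follows from Itô's formula and the backward equation for $w_\vartheta$. At an interaction $W$ is continuous, because $\pi_\vartheta$ attains the maximum defining $V_\vartheta$. Finally, $W_0=V^*(\vartheta)$, and $W_1$ is the return plus $B_1'$. ∎

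By (8), $V^*(\theta)\ge v_\vartheta(\theta)\ge V^*(\vartheta)-SG|\theta-\vartheta|$. Exchanging $\theta$ and $\vartheta$ then gives

$$|V^*(\theta)-V^*(\vartheta)|\le SG|\theta-\vartheta|,\qquad0\le V^*(\theta)-v_\vartheta(\theta)\le4SG.\tag{9}$$

By (7), conditionally on $Y_s$, the increment $W_t-W_s$ has $L^2$ norm at most $3SG\sqrt{t-s}$ in every system. So (4) gives

$$|v_\vartheta(\theta)-v_\vartheta(\theta')|\le6SG\,H\big(\mathrm{Law}_\theta(Y_1),\mathrm{Law}_{\theta'}(Y_1)\big).\tag{10}$$

### A.2 Quadratic approximation of the return

Fix $\theta$. Put $\delta=\theta-\theta^*$ and $\mathcal H=\mathcal H_\vartheta(\theta)$. Let $H_{s,t}$ be the Hellinger distance between the laws of $(Y_s,Y_t)$ under $\theta$ and $\theta^*$. Let $h_{s,t}(y)$ be the distance between the two transition laws from $Y_s=y$ to time $t$. Then

$$\|h_{s,t}(Y_s)\|_*\le2H_{s,t},\qquad\|h_{s,t}(Y_s)\|_\theta\le2H_{s,t}.\tag{11}$$

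To see this, let $\mu$ denote the law of $Y_s$ and $P$ the transition kernel. The first norm equals $H(\mu_*\otimes P_\theta,\mu_*\otimes P_*)$, which is at most $H(\mu_*,\mu_\theta)+H_{s,t}\le2H_{s,t}$. The second bound is symmetric.

Let $\mathcal D=\bigcup_{j<J}\mathcal D_j$. For $I=[s,t]\in\mathcal D$ define

$$H_I^2=\frac12H_{s,t}^2+\frac1{2|I|}\int_IH_{s,r}^2\,dr .$$

The definition of a probe and Cauchy–Schwarz give

$$\mathcal H^2=\frac1J\sum_{I\in\mathcal D}|I|H_I^2,\qquad H_{s,t}\le\sqrt2H_I,\qquad\int_IH_{s,r}\,dr\le\sqrt2\,|I|H_I.\tag{12}$$

For a bounded Borel function $\alpha(t,y)$, write $\alpha_r=\alpha(r,Y_r)$ and define

$$m_I^\theta(y)=\mathbb E_\theta\Big[\int_I\alpha_r\,dr\ \Big|\ Y_s=y\Big],\qquad[\alpha]_\theta^2=\frac1J\sum_{I\in\mathcal D}\|m_I^\theta\|_\theta^2 .$$

Inside a norm, $m_I^\theta$ is evaluated at the state at the left endpoint of $I$. The map $\alpha\mapsto[\alpha]_\theta$ is a seminorm, and its square is a quadratic form.

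**Lemma 8 (Multiscale bounds).** *Let $|\alpha|\le a$. Then:*

*(a) $\big\|\int_0^t\alpha_r\,dr\big\|_\theta\le J^2[\alpha]_\theta+2Ja/\sqrt N$ for all $t\in[0,1]$. The same holds with $\theta^*$ in place of $\theta$.*

*(b) $[\alpha]_\theta\le[\alpha]_*+Ca\mathcal H$.*

*(c) $[\langle\delta,\nu\rangle]_*\le CSG\,\mathcal H$.*

*Proof.* (a) Put $X_I=\int_I\alpha_r\,dr$, and let

$$\sigma_j^2=\sum_{I\in\mathcal D_j}\|X_I\|_\theta^2,\qquad\mu_j^2=\sum_{I\in\mathcal D_j}\|m_I^\theta\|_\theta^2 .$$

If $I'$ and $I''$ are the left and right halves of an interval, the Markov property gives $\mathbb E_\theta[X_{I'}X_{I''}]=\mathbb E_\theta[X_{I'}m^\theta_{I''}]$. By Cauchy–Schwarz,

$$\sigma_j^2\le\sigma_{j+1}^2+2\sigma_{j+1}\mu_{j+1},\qquad\text{so}\qquad\sigma_j\le\sigma_{j+1}+\mu_{j+1}.$$

At the finest level, $\sigma_{J-1}\le a/\sqrt N$. Also $\sum_j\mu_j\le J[\alpha]_\theta$. Thus $\|X_I\|_\theta\le J[\alpha]_\theta+a/\sqrt N$ for every $I\in\mathcal D$. The interval $[0,t]$ splits into at most $J$ members of $\mathcal D$ and a remainder of length at most $1/N$. This proves (a).

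(b) By (4), $|m_I^\theta(y)-m_I^*(y)|\le2a\int_Ih_{s,r}(y)\,dr$. By (11) and (12), this difference has $\|\cdot\|_\theta$-norm at most $Ca|I|H_I$. By (5), $\|m_I^*\|_\theta\le\|m_I^*\|_*+\sqrt2\,a|I|H_I$. Therefore

$$\|m_I^\theta\|_\theta\le\|m_I^*\|_*+Ca|I|H_I .$$

Now apply the triangle inequality in $\ell^2(\mathcal D)$, the bound $|I|^2\le|I|$, and (12).

(c) Take $\alpha=\langle\delta,\nu\rangle$ and $I=[s,t]$. Take conditional expectations of (7) in both systems and subtract. This gives

$$m_I^*(y)=(\mathbb E_\theta-\mathbb E_*)[W_t-W_s\mid Y_s=y]-\int_I(\mathbb E_\theta-\mathbb E_*)\big[\langle\theta-\vartheta,\nu_r\rangle\mid Y_s=y\big]\,dr .$$

Given $Y_s=y$, each expression in brackets depends on $Y$ at a single later time. So (4) yields

$$|m_I^*(y)|\le6SG\sqrt{|I|}\,h_{s,t}(y)+4SG\int_Ih_{s,r}(y)\,dr .$$

By (11) and (12), $\|m_I^*\|_*\le CSG\sqrt{|I|}\,H_I$. Square, sum over $I$, and use (12). ∎

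Let $Z=\int_0^1\Psi^\top dB^*$. The next lemma bounds the error of a first-order expansion by a product of two small quantities.

**Lemma 9 (Product remainder).** *Let $\alpha=\langle\theta-\vartheta,\nu\rangle$, $a=2SG$ and $X_t=\int_0^t\alpha_r\,dr$. Put $E=[\alpha]_*+a\mathcal H+a/\sqrt N$. Then*

$$\big|\mathbb E_\theta X_1-\mathbb E_*X_1-\mathbb E_*[X_1\langle\delta,Z\rangle]\big|\le CS^2J^{5/2}\,\mathcal H\,E .$$

*Proof.* By the Markov property, the bounded $\mathbb P_*$-martingale $\mathcal M_t=\mathbb E_*[X_1\mid\mathcal F_t]$ has the form

$$\mathcal M_t=X_t+U(t,Y_t),\qquad U(t,y)=\mathbb E_*[X_1-X_t\mid Y_t=y],\qquad|U|\le a .$$

By martingale representation, $d\mathcal M_t=\eta_t\cdot dB_t^*$. Between interactions, interior regularity and Itô's formula identify $\eta_t$ with $(g^\top\nabla_xU,0)$. In particular, $\eta_t$ is a function of $(t,Y_t)$.

We first bound $\eta$ in both systems. By Lemma 8(a) and (b),

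$$\|X_t\|_*+\|X_t\|_\theta\le CJ^2E\quad\text{for all }t.$$

Hence $\mathbb E_*\int_0^1|\eta_t|^2dt\le CJ^4E^2$. By Jensen's inequality, $\|U(t,Y_t)\|_*\le CJ^2E$. Applying (5) to $U(t,\cdot)$ gives

$$\|\mathcal M_t\|_\theta\le CJ^2E+aH_{0,t}.$$

Moreover, (12) with $I=[0,1]$ gives

$$\int_0^1H_{0,t}^2\,dt\le2J\mathcal H^2.\tag{13}$$

By (6), the drift of $\mathcal M_t^2$ under $\mathbb P_\theta$ is

$$|\eta_t|^2+2\mathcal M_t\,\eta_t\cdot\Psi\delta\ \ge\ \tfrac12|\eta_t|^2-8S^2\mathcal M_t^2 .$$

Localize and take expectations. Since $\mathcal M$ is bounded, the localization can be removed, and we obtain

$$\mathbb E_\theta\int_0^1|\eta_t|^2dt\le2\|X_1\|_\theta^2+16S^2\int_0^1\|\mathcal M_t\|_\theta^2\,dt\le CS^2J^4E^2 .$$

Now (6) and the Itô isometry give

$$\mathbb E_\theta X_1-\mathbb E_*X_1=\mathbb E_\theta\int_0^1\eta_t\cdot\Psi\delta\,dt,\qquad\mathbb E_*[X_1\langle\delta,Z\rangle]=\mathbb E_*\int_0^1\eta_t\cdot\Psi\delta\,dt .$$

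These are expectations of the *same* function of $(t,Y_t)$, with $t$ uniform on $[0,1]$. By (13), the two laws of $(t,Y_t)$ are at Hellinger distance at most $\sqrt{2J}\,\mathcal H$. Under both laws the function has $L^2$ norm at most $CS^2J^2E$. Apply (4). ∎

*Proof of Proposition 6.* For $z\in\mathbb R^d$ define

$$|z|_Q^2=\frac{[\langle z,\nu\rangle]_*^2}{(SG)^2},\qquad p(z)=\langle z,\mathbb E_*A\rangle+z^\top\Sigma\,\big(z-(\vartheta-\theta^*)\big),\qquad\Sigma=\mathbb E_*[ZA^\top].$$

Neither $Q$ nor $p$ depends on $\theta$. Since $|\nu|\le SG$, we have $\operatorname{tr}Q\le J^{-1}\sum_{I\in\mathcal D}|I|^2\le1$.

Since $\mathbb E_*ZZ^\top\preceq S^2I$, the $i$-th column of $\Sigma$ has norm at most $S\|A_i\|_*$. Thus $\|\Sigma\|_F\le S^2G$. The linear coefficient of $p$ has norm at most $3S^2G$, so $|\xi|\le4S^2G$.

At $z=\vartheta-\theta^*$ the second term of $p$ vanishes, and (1) follows from (8). Inequality (2) is Lemma 8(c).

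For (3), use the notation of Lemma 9, in which $X_1=\langle\theta-\vartheta,A\rangle$. By (8) and the definition of $p$,

$$v_\vartheta(\theta)-v_\vartheta(\theta^*)=\langle\delta,\mathbb E_*A\rangle+\mathbb E_\theta X_1-\mathbb E_*X_1,\qquad p(\delta)=\langle\delta,\mathbb E_*A\rangle+\mathbb E_*[X_1\langle\delta,Z\rangle].$$

Lemma 9 bounds the difference of these two expressions. By (2),

$$[\alpha]_*=SG\,|\theta-\vartheta|_Q\le SG\big(C\mathcal H+|\vartheta-\theta^*|_Q\big).$$

The difference is therefore at most $CGS^3J^{5/2}\,\mathcal H\,(\mathcal H+|\vartheta-\theta^*|_Q+N^{-1/2})$, which implies (3). ∎

### A.3 Regret bound

Until the last two steps of this section, assume that $\theta^*\in\Theta^\circ$ and ignore the cap on the number of probes. Write $v_i,\mathcal H_i,Q_i,p_i,\xi_i$ for the objects associated with $\vartheta_i$.

**Lemma 10 (Confidence sets).** *With probability at least $1-1/N$, for all $n\le N$ we have $\theta^*\in\Theta_n$, and every $\theta\in\Theta_n$ satisfies*

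$$\sum_{i<n}\mathcal H_i(\theta)^2\le\frac{3\beta}q,\qquad\sum_{i<n}\big(v_i(\theta)-v_i(\theta^*)\big)^2\le144S^2G^2\beta .$$

*Proof.* Let $\Lambda_n(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$ on the records before episode $n$. Let $D_i(\theta)$ be the Hellinger distance between the two conditional laws of record $i$. Their affinity is $1-D_i^2/2\le e^{-D_i^2/2}$. Hence

$$e^{\Lambda_n(\theta)}\qquad\text{and}\qquad\exp\Big(\tfrac12\Lambda_n(\theta)+\tfrac12\sum_{i<n}D_i(\theta)^2\Big)$$

are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-1/N$ both stay below $e^\beta$ for all $n$ and all $\theta\in\Theta^\circ$.

The first bound gives $\theta^*\in\Theta_n$. For $\theta\in\Theta_n$ we have $\Lambda_n(\theta)\ge-\beta$, so the second gives $\sum_{i<n}D_i(\theta)^2\le3\beta$. Finally, $D_i^2$ equals $q\mathcal H_i^2$ plus $1-q\ge3/4$ times the squared distance between the laws of $Y_1$. Apply (10). ∎

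**Lemma 11 (Potential bounds).** *Let $L=\log(1+N)$.*

*(a) Let $Q_n\succeq0$ be $d\times d$ matrices with $\operatorname{tr}Q_n\le1$, and let $|\delta_n|\le2$. If $\sum_{i<n}|\delta_n|_{Q_i}^2\le\gamma$ for all $n$, then*

$$\sum_{n\le N}|\delta_n|_{Q_n}^2\le2(4+\gamma)\,dL .$$

*(b) Let $y_n,z_n\in\mathbb R^D$ have norm at most $1$, and let $\beta\ge1$, $\Gamma>0$. Suppose $\langle z_n,y_i\rangle=e_{ni}+r_{ni}$ for $i<n$, where $\sum_{i<n}e_{ni}^2\le\beta$ and $\sum_{i<n}|r_{ni}|\le\Gamma$. Then*

$$\sum_{n\le N}|\langle z_n,y_n\rangle|\le3\sqrt{2\beta DNL}+6\Gamma DL .$$

*Proof.* (a) Put $P_n=I+\sum_{i<n}Q_i$. Since $\operatorname{tr}(P_n^{-1}Q_n)\le1$, this trace is at most $2\log(\det P_{n+1}/\det P_n)$. Summing gives

$$\sum_{n\le N}\operatorname{tr}(P_n^{-1}Q_n)\le2dL.\tag{14}$$

Now use $|\delta_n|_{Q_n}^2\le|\delta_n|_{P_n}^2\operatorname{tr}(P_n^{-1}Q_n)$ and $|\delta_n|_{P_n}^2\le4+\gamma$.

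(b) Put $\kappa=\sqrt\beta/\Gamma$ and define recursively

$$P_n=I+\sum_{i<n}\omega_iy_iy_i^\top,\qquad s_n=|y_n|_{P_n^{-1}},\qquad\omega_n=\min\{1,\kappa/s_n\}.$$

Let $R=|z_n|_{P_n}$. For $i<n$ we have $\omega_i|\langle z_n,y_i\rangle|\le\omega_is_i|z_n|_{P_i}\le\kappa R$. Also $\sum_{i<n}\omega_i^2\langle z_n,y_i\rangle^2\le R^2$. Therefore

$$R^2=|z_n|^2+\sum_{i<n}\omega_i\langle z_n,y_i\rangle(e_{ni}+r_{ni})\le R+R\sqrt\beta+R\kappa\Gamma .$$

So $R\le3\sqrt\beta$, and $|\langle z_n,y_n\rangle|\le3\sqrt\beta\,s_n$. Considering the two cases in the definition of $\omega_n$ shows that $s_n\le\sqrt{\omega_ns_n^2}+\omega_ns_n^2/\kappa$. By (14), $\sum_n\omega_ns_n^2\le2DL$. Sum over $n$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Work on the event of Lemma 10. By (9), its complement contributes at most $4SG$ to the regret. Put $\delta_n=\vartheta_n-\theta^*$. By optimism and (1),

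$$V^*(\theta^*)-v_n(\theta^*)\le V^*(\vartheta_n)-v_n(\theta^*)=p_n(\delta_n).$$

*The remainders.* By (2) and Lemma 10, $\sum_{i<n}|\delta_n|_{Q_i}^2\le C\beta/q$. Lemma 11(a) gives

$$\sum_{i\le N}|\delta_i|_{Q_i}^2\le Cd\ell\beta/q .$$

Apply (3) with $\vartheta=\vartheta_i$ and $\theta=\vartheta_n$, and sum over $i<n$. Using the last display and Lemma 10, we get

$$\sum_{i<n}\Big|p_i(\delta_n)-\big(v_i(\vartheta_n)-v_i(\theta^*)\big)\Big|\le CGS^3J^{5/2}\,d\ell\beta/q .$$

*The polynomials.* Apply Lemma 11(b) with $D=d+d^2$ and

$$y_i=\frac{\xi_i}{4S^2G},\qquad z_n=\frac{(\delta_n,\delta_n\otimes\delta_n)}5,\qquad e_{ni}=\frac{v_i(\vartheta_n)-v_i(\theta^*)}{20S^2G}.$$

Its hypotheses hold with $\Gamma=CSJ^{5/2}d\ell\beta/q$, by Lemma 10 and the previous step. Since $J\le C\ell$, $\beta\le Cd\ell$ and $q=M/(4N)$,

$$\sum_{n\le N}p_n(\delta_n)\le CS^2G\Big(d^{3/2}\ell\sqrt N+Sd^4\ell^{11/2}\frac NM\Big).$$

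*The cap.* Without the cap, the number of probes is binomial with mean $M/4$. By Chebyshev's inequality it exceeds $M/2$ with probability at most $4/M$. Otherwise the capped and uncapped algorithms coincide. By (9), the cap adds at most $16SGN/M$.

*Parameters outside the net.* For general $\theta^*$, choose $\theta^\circ\in\Theta^\circ$ within $1/(SN^2)$ of it. By (6), the chain rule and Pinsker's inequality, the laws of the entire experiment under $\theta^*$ and $\theta^\circ$ are within $1/N$ in total variation. By (6), (9), (10) and $H^2\le\mathrm{KL}$, each gap $V^*(\theta)-v_\vartheta(\theta)$ changes by at most $7SG/N^2$ between these two parameters. All gaps lie in $[0,4SG]$, so the two regrets differ by at most $CSG$. ∎

### A.4 Lower bounds

We prove Theorem 3 separately for $M\le\sqrt N$ and $M>\sqrt N$. In this section spare measurements are counted as interactions.

#### A.4.1 The construction for $M\le\sqrt N$

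The system has three coordinates. The first is a lock that takes $K$ interactions to open. The second draws a rare event after the lock has been passed. The third depends on $\theta$ only if the lock is open and the rare event occurs, and it forgets $\theta$ before the episode ends.

Put

$$\lambda=4\sqrt{\log N},\qquad d=\lceil256\log N\rceil,\qquad\varepsilon=\frac1{20(M+1)}.$$

Let $\Theta$ consist of $N^4$ unit vectors with pairwise inner products at most $1/4$. Such a set exists by a union bound, because two independent random sign vectors scaled to unit length violate the condition with probability at most $e^{-d/32}\le N^{-8}$.

Actions are pairs $(\sigma,e)\in\{\pm1\}\times\Theta$. Split $[0,\frac12)$ into $K$ equal blocks, and $[\frac12,1]$ into five equal windows $I_1,\dots,I_5$. Let $\mathcal T$ consist of $1$ and the left endpoints of the blocks. Only the budget restricts $\mathcal A$.

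Let $\chi_i$ and $\psi_j$ be smooth nonnegative functions of integral one, supported in the interior of block $i$ and of $I_j$ respectively. The $\psi_j$ are fixed independently of $N,K,M$. Let $z$ be the upper $\varepsilon$-quantile of the standard normal law, so $0\le z\le\lambda$. With $\operatorname{clip}(r)=\min\{1,\max\{0,r\}\}$, define

$$\gamma(x)=\operatorname{clip}\Big(2-\frac{x^{(1)}}\lambda\Big)\operatorname{clip}\Big(\frac{x^{(2)}-\lambda^3z}\lambda-1\Big).$$

The system starts at $x_0=0$ and is given by

$$\begin{aligned}
dx^{(1)}&=4\lambda\sum_{i=1}^K\chi_i(t)\,\mathbf 1\{\sigma\ne(-1)^i\}\,dt+dB^{(1)},\\
dx^{(2)}&=\sqrt{1+\lambda^6\psi_1(t)}\;dB^{(2)},\\
dx^{(3)}&=\big(4\lambda\,\psi_2(t)\,\gamma(x)\,\langle\theta,e\rangle-\lambda^2\psi_4(t)\,x^{(3)}\big)\,dt+dB^{(3)},\\
b&=\psi_3(t)\operatorname{clip}\big(x^{(3)}/\lambda-2\big).
\end{aligned}$$

Returns lie in $[0,1]$. Assumption 1 holds with $S\le C\lambda$. In Proposition 1 we may take $L_f\le C$, $L_g=0$, $L_b\le C/\lambda$ and $\|g\|_{\rm op}\le C\lambda^3$. Hence $G\le C\lambda^2$, and $d,S,G\le C\log N$.

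Realize the noise of $x^{(2)}$ as the sum of a standard Brownian motion $\widetilde B$ and an independent part acting only on $I_1$. After $I_1$ we then have $x_t^{(2)}=\widetilde B_t+\lambda^3\Xi$, where $\Xi$ is standard normal and independent of everything up to time $1/2$.

Call an episode *quiet* if $|B^{(1)}|,|\widetilde B|,|B^{(3)}|\le\lambda$ throughout. This fails with probability at most $6e^{-\lambda^2/2}=6N^{-8}$. A quiet episode has the following properties.

1. If there are fewer than $K$ interactions in $[0,\frac12)$, then $\gamma=0$ on $I_2$. Indeed, using the correct sign somewhere in every block takes $K-1$ sign changes. So some block has the wrong sign throughout, and $x^{(1)}\ge3\lambda$ afterwards.
2. If $\Xi\le z$, then $\gamma=0$ on $I_2$.
3. If $\gamma=0$ on $I_2$, or if $e\ne\theta$ throughout $I_2$, then $x^{(3)}\le2\lambda$ on $I_3$, and the return is $0$.
4. If all signs are correct, $e=\theta$ and $\Xi\ge z+3/\lambda^2$, then $\gamma=1$ on $I_2$ and $x^{(3)}\ge3\lambda$ on $I_3$. The return is $1$.

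The normal hazard rate at $r\ge0$ is at most $r+1$. So for large $N$,

$$\mathbb P(\Xi\ge z+3/\lambda^2)\ge\varepsilon\,e^{-3(\lambda+2)/\lambda^2}\ge\varepsilon/2 .$$

Property 4 now gives

$$V^*(\theta)\ge\varepsilon/2-6N^{-8}.\tag{15}$$

By properties 2 and 3, any learner has expected return at most $\varepsilon+6N^{-8}\le2\varepsilon$ in any episode, conditionally on all earlier episodes.

#### A.4.2 Coupling with an uninformative system

Fix a learner. We couple its run in the system $\theta\in\Theta$ with its run in the system with parameter $0$, using the same internal randomness. Let the *failure episode* be the first in which the observations differ or the return in the system $\theta$ is nonzero. Until then, the two runs agree in each episode up to time $1/2$.

Call an episode *inspected* if it has at least $K$ interactions in $[0,\frac12)$ and at least one in $[\frac12,1)$. At most $M$ episodes are inspected. Each interaction is scheduled at the preceding one, so whether an episode is inspected is determined before $\Xi$ is drawn. In the run with parameter $0$, the probability that some inspected episode has $\Xi>z$ is therefore at most $M\varepsilon\le1/20$.

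Consider an episode before which no failure has occurred. There are two cases, and the case is known at time $1/2$.

*An interaction is scheduled in $[\frac12,1)$.* Use the same noise in both runs. Suppose the episode is quiet, and is either not inspected or has $\Xi\le z$. By properties 1 and 2, $\gamma=0$ on $I_2$. The two paths coincide and the return is zero.

*No interaction is scheduled in $[\frac12,1)$.* Use the same noise until $I_5$ begins. Suppose the episode is quiet in the run with parameter $0$, and the action being held has $e\ne\theta$. Then both returns are zero. The first two coordinates agree. At the start of $I_5$ the third coordinates differ by at most $4\lambda e^{-\lambda^2}$. On $I_5$ each receives a Gaussian increment of variance $1/10$. Couple their final values maximally, and keep the same noise in the other coordinates. For large $N$, the final states then agree except with probability at most $N^{-8}$.

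The run with parameter $0$ does not depend on $\theta$, and it holds at most $N$ different vectors $e$ just before the midpoints of its episodes. So some $\theta\in\Theta$ is among these vectors with probability at most $N/|\Theta|=N^{-3}$. For this $\theta$, the probability that a failure ever occurs is at most

$$\tfrac1{20}+7N^{-7}+N^{-3}\le\tfrac1{10}.$$

The return is zero before the failure episode and at most one during it. In each later episode its conditional expectation is at most $2\varepsilon$. The expected total return is thus at most $(1+2N\varepsilon)/10$. Since $M\le\sqrt N$, we have $N\varepsilon\ge3$ for large $N$. With (15),

$$R_N\ge\frac{N\varepsilon}2-6N^{-7}-\frac{1+2N\varepsilon}{10}\ge\frac{N\varepsilon}4=\frac N{80(M+1)}.\tag{16}$$

As $N/(M+1)\ge\sqrt N/2$, this proves Theorem 3 for $M\le\sqrt N$.

#### A.4.3 The case $M>\sqrt N$

Take $dx=\theta u\,dt+dB$ with $x_0=0$, $u\in\{\pm1\}$ and $b=x$. Let $\Theta=\{\pm\Delta\}$ with $\Delta=1/(4\sqrt N)$. Here $d=S=1$ and $G\le2$. The expected return is $\theta\,\mathbb E\int_0^1(1-t)u_t\,dt$. So the regret under $\pm\Delta$ is

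$$2\Delta\sum_{n=1}^N\int_0^1(1-t)\,\mathbb P_\pm(u_{n,t}=\mp1)\,dt .$$

Even with continuous observation, the two experiments have KL divergence $2N\Delta^2=1/8$, and hence total variation distance at most $1/4$. The two error probabilities therefore sum to at least $3/4$ for each $(n,t)$. One of the two regrets is at least $3N\Delta/8=3\sqrt N/32$. Since $N/(M+1)\le\sqrt N$, Theorem 3 follows. ∎

#### A.4.4 Equidistant interactions

*Proof of Corollary 5.* Let $f'_\theta,g',b'$ be the coefficients of Section A.4.1 with $K=1$ and $M=0$. For $t\le1/m$ set

$$f_\theta(t,x,u)=\sqrt m\,f'_\theta(mt,\sqrt m\,x,u),\qquad g(t)=g'(mt),\qquad b(t,x)=m\,b'(mt,\sqrt m\,x).$$

For $t>1/m$ set $f_\theta=0$, $g=I$ and $b=0$. Let $c=0$, and let interactions occur at the times $i/m$.

By Brownian scaling, the first grid cell is a copy of the earlier episode. The later cells carry no reward and no further information about $\theta$. So (16) gives $R_N\ge N/80$ without spare measurements.

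The scaling multiplies $g^{-1}F$ and $g^\top\nabla_xw_\vartheta$ by $\sqrt m$. Hence $d\le C\log N$ and $S,G\le C\sqrt m\log N$. Theorem 2 with $M=\lceil\sqrt N\rceil$ gives the upper bound. ∎
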